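# EXACT SOLUTION OF THE GENERAL FISHER MARKET EQUILIBRIUM PROBLEM ON NETWORKS WITH GAINS IN NEAR-CUBIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted linear complementarity model of the general Fisher market on a network with gains and free disposal. The weights sit on the nodes, and the right-hand side may have arbitrary signs. This class contains nonsymmetric Arrow–Debreu Nash bargaining, as well as linear Fisher markets and generalized flow maximization. For rational data on $n$ nodes and $m$ arcs, with no directed cycle of gain above one, we give a randomized algorithm that finds an exact solution, or shows that none exists, in an expected $\tilde O(mn+n^{5/2})$ arithmetic operations. The bound is independent of the weights, the gains and the right-hand side. The algorithm visits $O(n)$ points of a weighted path, and it applies an interior-point method only to linear programs whose entries have $O(\log^2 n)$ bits.

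*2020 Mathematics Subject Classification.* 90C33, 90C35, 90C51, 91B50.

*Key words and phrases.* General Fisher market, weighted linear complementarity problem, Nash bargaining, generalized flow, strongly polynomial algorithm.

## 1. Introduction

Weighted complementarity was proposed by Potra [20] as a framework for computing equilibria. Its main example is the Eisenberg–Gale program [5] for the Fisher market, which Ye [26] solved by following a weighted path; see also [2]. Fu, Chi, Guo and Wen [7] consider the *general* Fisher market equilibrium problem

$$Ax=b,\qquad s=A^Ty,\qquad xs=w,\qquad x,s\ge0, \tag{1.1}$$

in which $b$ and $w\ge0$ are arbitrary. Their iteration bound is proportional to $\|x^0s^0-w\|/\min w$, where $(x^0,s^0)$ is the starting point. It is infinite for an actual market, where most weights are zero. The bounds in [2, 20, 26] are finite, but they depend on the data and on the accuracy. We ask whether a weighted path can be followed to its exact end, with work that depends on the dimension alone.

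For arbitrary $A$, the solution of (1.1) can be irrational. We keep the shape of the Fisher matrix displayed in [7], in which each allocation column has one positive and one negative entry, and we let $b$ be arbitrary. Let $(V,E)$ be a simple directed graph with $n$ nodes and $m$ arcs. Node $v$ has an endowment $b_v$ of either sign and a weight $w_v\ge0$. One unit sent along $e=(i,j)$ arrives as $\gamma_e>0$ units. The program is

$$\max\ \sum_{v:\,w_v>0} w_v\log u_v\quad\text{s.t.}\quad u_v+\sum_{e=(v,j)}x_e-\sum_{e=(i,v)}\gamma_ex_e=b_v\ \ (v\in V),\qquad u,x\ge0. \tag{1.2}$$

Its optimality conditions are the instance of (1.1) formed by the constraints of (1.2) and

$$y\ge0,\qquad u_vy_v=w_v,\qquad y_i\ge\gamma_ey_j,\qquad x_e(y_i-\gamma_ey_j)=0\quad(e=(i,j)). \tag{1.3}$$

We refer to the whole system as (1.3). Throughout, the data are rational and given as pairs of integers, and no directed cycle has a product of gains above one. The last condition is necessary for the interior-point assumption of [7]. We assume neither primal feasibility nor a starting point.

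Our main result, Theorem 3.10, is that **under these assumptions (1.3) can be solved exactly in an expected $\tilde O(mn+n^{5/2})$ arithmetic operations.**

Two extreme cases of (1.3) have known strongly polynomial algorithms.

- The linear Fisher market has $b\ge0$. Orlin [19] solved it in $O(n^4\log n)$ operations; see [25, 8] for related models.
- A single nonzero weight gives generalized flow maximization. Olver and Végh [17] solved it in $O((m+n\log n)mn\log(n^2/m))$ operations.

The mixed case has many weights and some negative endowments. Its best-known instance is Arrow–Debreu Nash bargaining, introduced by Vazirani [23], where $-b_v$ is the disagreement utility of player $v$. Végh [24] solved the nonsymmetric version in $O(m(m+n\log n)(n\log(nU)+\log C))$ operations, where $U$ bounds the integer utilities and weights and $C$ bounds the disagreement utilities. Jiang, Li, Sidford and Zhang [14] give fast approximation algorithms, whose cost grows with the accuracy and the size of the data. We are not aware of a published strongly polynomial algorithm for the mixed case. The strongly polynomial algorithms for linear programming in [3, 16] treat linear objectives. Our bound for the whole class is below the bounds of [19, 17] for its two extreme cases.

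Several ingredients come from earlier work. Scaling with contraction of arcs that carry large flow is due to Orlin [18, 19]. Optimization on successively finer grids follows Hochbaum and Shanthikumar [11], and our steps are steepest descent steps in the sense of [21]. Exact algorithms built from approximate solvers appear in [4]. Jumps over idle ranges of a parameter appear in [19, 9]. The new points are a count of steps that charges only the nodes about to be merged (Lemmas 3.4 and 3.6), and a jump along the weighted path that remains valid with negative endowments (Lemmas 3.8 and 3.9).

## 2. Preliminaries

First we make the problem strictly feasible. Let $Q$ be the product of the numerators and denominators of all gains and the denominators of all $b_v$. Put

$$M=1+Q\sum_vw_v,\qquad H=\sum_vw_v+2M\sum_v(|b_v|+1).$$

Add a node $0$, the *bank*, with $b_0=w_0=H$ and an arc of gain $1/M$ to every other node.

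**Lemma 2.1.** *Take any solution of (1.3) for the enlarged network. If it sends no flow out of the bank, it restricts to a solution for the original network. Otherwise the original system has no solution.*

*Proof.* The first claim is clear. Suppose that the original system has a solution. Call an arc *tight* if $y_i=\gamma_ey_j$, and consider the components formed by tight arcs on the nodes of positive price. Each component $C$ satisfies $\sum_Cb_vy_v=w(C)$.

If $w(C)=0$, scale down the prices in $C$ until it joins another component or its prices vanish. This preserves (1.3), so we may assume that $w(C)>0$ for every $C$. For $v\in C$, the number $\sum_{j\in C}b_jy_j/y_v$ is then a positive multiple of $1/Q$. Hence $y_v<M$. Setting $y_0=1$ and $u_0=H$ gives a solution for the enlarged network in which no bank arc is tight.

Two solutions of (1.1) satisfy $(x-x')^T(s-s')=0$, and every term of this sum is nonpositive. Thus $x_es'_e=0$ whenever column $e$ has weight zero. So no solution uses a bank arc. □

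From now on $n\ge2$ and $m\le n^2$ refer to the enlarged network.

**The weighted path.** For $t>0$, replace the weights by
$$w_v(t)=w_v+\nu_vt,$$
where initially $\nu_v=1$. Call $y\ge0$ *feasible* if $y_i\ge\gamma_ey_j$ on all arcs. By the assumption on cycles, a positive feasible $y$ exists. It gives $y^Tu\le y^Tb$, so the attainable vectors $u$ form a polytope. The bank makes some $u>0$ attainable. Hence the perturbed problem has a solution, and its prices are positive.

A *value flow* is a vector $f\in\mathbb R^E_+$. Let $z_v(f)$ be its outflow minus its inflow at $v$, computed without gains. A positive feasible $y$ *fits* $f$ if every arc with $f_e>0$ is tight. With $f_e=y_ix_e$, the perturbed problem reads

$$y\text{ fits }f,\qquad z_v(f)=b_vy_v-w_v(t)\quad(v\in V). \tag{2.1}$$

The prices are unique by Lemma 3.1. We denote them by $y(t)$, and the net outflows by $z(t)$. Put
$$F(t)=\tfrac12\|z(t)\|_1,\qquad X(t)=F(t)+2nt.$$
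The flow in (2.1) may be taken acyclic, and then $f_e\le F(t)$ for every arc.

We often use the following observation.

**(O)** If $y$ fits $f$ and $y'$ is positive and feasible, then $y/y'$ is nondecreasing along every arc with $f_e>0$. So if $y'$ fits $f'$ and $S$ is an upper level set of $y/y'$, then no $f$ leaves $S$ and no $f'$ enters $S$. In particular, $\sum_Sz_v(f)\le0\le\sum_Sz_v(f')$.

**Merging.** To merge along $e=(i,j)$, substitute $y_j=y_i/\gamma_e$. The new node has endowment $b_i+b_j/\gamma_e$, weight $w_i+w_j$ and size $\nu_i+\nu_j$. The gains of the arcs at $j$ are rescaled accordingly, and loops are deleted. At most $2n$ nodes ever exist.

The current network is *valid at $t$* if each merged arc is tight for all $y(\tau)$ with $0<\tau\le t$. In that case $y(\tau)$ still solves (2.1), and net outflows add under merging. So merging does not increase $F(\tau)$. The symbols $z,F,X$ always refer to the current network.

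**The update of $t$.** Call $v$ a *supplier* if $b_v>0$ and a *debtor* if $b_v<0$. Let $G_{iv}$ be the largest gain of a path from $i$ to $v$, with $G_{vv}=1$, and $G_{iv}=0$ if there is no path. Define

$$\hat y_v(\tau)=\min_{i\text{ supplier},\ G_{iv}>0}\frac{w_i+\tau}{b_iG_{iv}}. \tag{2.2}$$

Let $\delta$ be the least $\tau\ge0$ such that $w_v-b_v\hat y_v(\tau)\le\tau$ for every supplier $v$.

At parameter $t$, a supplier $i$ is *heavy* if $w_i>t$, and *light* otherwise. Put
$$\alpha_v=\min_{i\text{ heavy}}\frac{w_i}{b_iG_{iv}},\qquad\beta_v=\min_{i\text{ light}}\frac1{b_iG_{iv}},$$
with value $\infty$ if no such supplier reaches $v$. Fix the parameters
$$\kappa=\lceil\log_2(6mn^2)\rceil,\quad J=\lceil\log_2(8n)\rceil,\quad K=2^{\kappa(J+1)},\quad L=K^2,\quad R=L^4.$$
Thus $\log R=O(\log^2n)$. A debtor $v$ is *critical* if $|b_v|\beta_v>1/L$ and $\alpha_v<L\beta_vt$. Define $\theta$ as the largest of the following numbers:

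1. $\delta$;
2. $w_v$, for each node $v$ that is not a heavy supplier;
3. $L|b_v|\alpha_v$, for each critical debtor $v$.

**The full step.** Suppose that each node has a function $q_v(\eta)=\bar b_v\eta-\bar w_v$ with $\bar b_v\ge0$. Under merging, $\bar b$ and $\bar w$ are updated like $b$ and $w$. Let $\Lambda$ be an infinitely large constant. Prices of the form $c\Lambda^k$ will only be multiplied, divided and compared. Put

$$\pi_v(\xi)=\begin{cases}\Lambda^{-1},&\bar w_v+\xi\le0,\\ (\bar w_v+\xi)/\bar b_v,&\bar w_v+\xi>0,\ \bar b_v>0,\\ \Lambda,&\text{otherwise.}\end{cases}$$

This function is nondecreasing, and for real $\eta>0$,

$$\pi_v(\xi)\ge\eta\ \Rightarrow\ \xi\ge q_v(\eta),\qquad \pi_v(\xi)\le\eta\ \Rightarrow\ \xi\le q_v(\eta). \tag{2.3}$$

Let $f$ have entries in $\Delta\mathbb Z_+$ and be fitted by some vector. Write $z=z(f)$, and set
$$\ell_v=\pi_v(z_v-\Delta/2),\qquad h_v=\pi_v(z_v+\Delta/2).$$
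We call $f$ *centered* if some $y$ with $\ell\le y\le h$ fits it.

The residual graph consists of all arcs, together with the reverse, of gain $1/\gamma_e$, of each arc with $f_e>0$. Let $G^f$ denote its largest path gains. One shortest path computation gives
$$\bar y_v=\min_i h_i/G^f_{iv},$$
the largest vector below $h$ that fits $f$. Choose $v$ maximizing $\rho=\ell_v/\bar y_v$. If $\rho\le1$, then $f$ is centered. Otherwise let $i$ attain the minimum defining $\bar y_v$. The *full step* sends exactly $\Delta$ along a residual path of largest gain from $i$ to $v$. No line search is made.

**The linear programming solver.** We use the following result.

**Theorem 2.2** (Jiang, Kapralov, Li and Sidford [13, Theorem 1.2]). *Consider a feasible linear program $\min\{c^Tx:Cx=d,\ l\le x\le l'\}$ with $n'$ equations, $m'$ variables and at most two nonzero entries in each column of $C$. Let $W$ bound the absolute values of the data, of the reciprocals of the nonzero entries of $C$, and of the ratios $(l'_j-l_j)/(l'_k-l_k)$. For $\zeta>0$, a randomized algorithm running in time $\tilde O((m'+n'^{3/2})\operatorname{polylog}(W/\zeta))$ returns, with high probability, a point within the bounds such that $\|Cx-d\|_\infty\le\zeta$ and $c^Tx$ exceeds the optimum by at most $\zeta$.*

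Put $\zeta=R^{-9}$. We call such a program *short* if $n'\le n$, $m'=O(m+n\log^2n)$, and its data are multiples of $\zeta$ of absolute value at most $1/\zeta$. Theorem 2.2 solves a short program in time $\tilde O(m+n^{3/2})$.

Section 3 states and analyzes the algorithm. Section 4 gives an example and applications, and Section 5 concludes.

**Conventions.** Products, quotients and inequalities of vectors are componentwise. We write $a^\pm=\max\{\pm a,0\}$. The notation $\tilde O$ hides powers of $\log n$. Outside the solver we count additions, subtractions, multiplications, divisions and comparisons. Inside it, operations are counted as in [13].

## 3. Analysis of algorithm

**Algorithm 1: Weighted path following with merging**

Set $t:=H$ and repeat the following *round*.

1. If there is a debtor, compute $\tilde y$ with $|\tilde y-y(t)|\le y(t)/(2R)$ by Lemma 3.7. Set $\bar b_v:=b_v^+$ and $\bar w_v:=w_v(t)+b_v^-\tilde y_v$.
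2. Set $f:=0$ and $\Delta:=Rt$, and perform *phases*. In a phase, take full steps until $f$ is centered, merge along every arc with $f_e>2n\Delta$, and halve $\Delta$.
   - Block $0$ consists of the phases with $\Delta\ge Kt$. Each later block consists of the next $\kappa$ phases.
   - Let $T_j$ be the number of shortest path computations in blocks $0,\dots,j$. Stop after the first block $j\ge1$ with $T_j\le2T_{j-1}$.
3. Compute $\theta$. If $\theta=0$, return $\hat y(0)$. Otherwise set $t:=\min\{\theta,\,t/L^3\}$.

We shall prove that every round starts with

$$\text{the network valid at }t\quad\text{and}\quad X(t)\le Rt. \tag{3.1}$$

This holds for $t=H$. Indeed, $\sum_vb_vy_v=\sum_vw_v(H)\le(n+2)H$. Since $y_v\le My_0$, we also have $\sum_{v\ne0}|b_v|y_v\le Hy_0/2$. Thus $Hy_0\le2(n+2)H$, and $F(H)\le\frac32Hy_0\le3(n+2)H$.

**Lemma 3.1.** *The prices in (2.1) are unique. If the network is valid at $t$ and $0<\tau\le t$, then:*

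(i) $(\tau/t)\,y(t)\le y(\tau)\le y(t)$;

(ii) $F(\tau)\le F(t)+nt$;

(iii) *if $f$ solves (2.1) at $t$ and $f_e>nt$, then $e$ is tight for $y(\tau)$;*

(iv) $\hat y(\tau)\le y(\tau)\le\hat y(X(\tau))$ *and* $\delta\le X(\tau)$.

*Proof.* Let $y,y'$ be solution prices for weights $\omega\ge\omega'>0$. Let $S$ be the set on which $y'/y$ attains its maximum $\rho$. By (O),
$$\rho\sum_Sb_vy_v\le\omega'(S)\le\omega(S)\le\sum_Sb_vy_v.$$
Since $\omega(S)>0$, we get $\rho\le1$. This proves uniqueness. Prices scale with the weights, and $(\tau/t)w(t)\le w(\tau)\le w(t)$, so (i) follows.

Only suppliers have positive net outflow. For them, (i) gives $z_v(\tau)\le z_v(t)+\nu_vt$. This proves (ii).

For (iii), put $r=y(t)/y(\tau)\ge1$. If $e=(i,j)$ is not tight for $y(\tau)$, then $r_i<r_j$. Let $S=\{v:r_v\ge r_j\}$. By (O), $\sum_Sz_v(t)\le-f_e$. The function $r\mathbf 1_S$ is nonincreasing along the flow at $\tau$. Hence
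$$0\le\sum_Sr_vz_v(\tau)\le\sum_S(b_vy_v(t)-w_v)\le-f_e+nt,$$
a contradiction.

For (iv), every node $v$ is reached by a tight path, possibly empty, from a node $i$ with $z_i(\tau)\ge0$. This node has $b_iy_i(\tau)\ge w_i+\tau$, so it is a supplier and $y_v(\tau)\ge\hat y_v(\tau)$. Conversely, every supplier $i$ has $b_iy_i(\tau)\le w_i+X(\tau)$, and $y_v\le y_i/G_{iv}$. This gives the upper bound. Finally, every supplier $v$ satisfies $w_v-b_v\hat y_v(X(\tau))\le-z_v(\tau)\le X(\tau)$. □

In particular, every node is reached from a supplier, so $\alpha_v$ and $\beta_v$ are not both infinite.

**Lemma 3.2.** *Let the network be valid at $t$, classify the suppliers at $t$, and let $0<\tau\le t$. Then*
$$\min\{\alpha_v,\beta_v\tau\}\le y_v(\tau)\le\alpha_vX(\tau)/\tau.$$
*If all light suppliers have $w_i\le\tau$, then also*
$$\sum_{i\text{ light}}b_iy_i(\tau)\le X(\tau),\qquad y_v(\tau)\le\beta_vX(\tau).$$

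*Proof.* The lower bound follows from Lemma 3.1(iv). For the rest, use $b_iy_i(\tau)=z_i(\tau)+w_i+\nu_i\tau$. For heavy $i$ this is at most $w_iX(\tau)/\tau$, because $w_i>\tau$. Its sum over the light suppliers is at most $F(\tau)+2n\tau$. Now apply $y_v\le y_i/G_{iv}$. □

### 3.1. Feasibility Analysis of Full Steps

**Lemma 3.3.** *A full step keeps $f$ in $\Delta\mathbb Z_+^E$ and fitted by some vector. A phase starting from net outflows $z'$ ends after finitely many steps. If it ends at $z''$, the number of steps is $\|z''-z'\|_1/(2\Delta)$.*

*Proof.* A reverse arc is used only where $f_e\ge\Delta$. The path is tight for $\bar y$, so $\bar y$ fits the new flow.

Let $\underline y_j=\max_{v}\ell_vG^f_{jv}$ be the smallest vector above $\ell$ that fits $f$. Then $\underline y\le\rho\bar y$. Equality holds at the end $v$ of the path, and hence, by feasibility, along the whole path. So $\underline y$ also fits the new flow.

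At the start $i$ of the path, $h_i$ does not decrease, and the new $\ell_i$ is the old $h_i=\bar y_i<\underline y_i$. At the end $v$, the value $\ell_v$ does not increase, and the new $h_v$ is the old $\ell_v=\underline y_v>\bar y_v$. Thus the old vectors still satisfy $\bar y\le h$ and $\underline y\ge\ell$. It follows that $\bar y$ is nondecreasing and $\underline y$ is nonincreasing during the phase.

Once $i$ has been a start, it keeps $\ell_i\le\bar y_i$, so it is never an end. Once $v$ has been an end, it keeps $h_v\ge\underline y_v$, so it is never a start. Each coordinate of $z$ therefore moves monotonically, which gives the count.

If the phase were infinite, some pair $(i,v)$ would be used infinitely often. Eventually $\ell_v=\Lambda^{-1}$, while $h_i$ is a positive real or $\Lambda$. Then $\rho=\ell_vG^f_{iv}/h_i<1$, a contradiction. □

In the next three lemmas we fix a round satisfying (3.1), and write $y^*=y(t)$ and $z^*=z(t)$. Step 1 ensures that

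$$\sum_v|q_v(y_v^*)-z_v^*|\le\frac1{2R}\sum_vb_v^-y_v^*\le\frac{F(t)}{2R}\le\frac t2. \tag{3.2}$$

The left side does not increase when we merge along arcs that are tight for $y^*$. For a phase with step length $\Delta$, put
$$D=\sum_v\min\{|z_v^*|/\Delta,\ 1/2\}.$$

**Lemma 3.4.** *If $\Delta\ge t$ and $f$ is centered, then*
$$\|z(f)-z^*\|_1\le2\Delta(D+1)\le2n\Delta.$$

*Proof.* Let $y$ fit $f$ with $\ell\le y\le h$. Write $z=z(f)$, $q_v^*=q_v(y_v^*)$, and
$$\epsilon_v=\min\{|z_v^*|,\Delta/2\}+2|q_v^*-z_v^*|.$$

If $y_v\ge y_v^*$, then (2.3) gives $q_v^*-z_v\le\Delta/2$. Since $z_v\in\Delta\mathbb Z$, it follows that
$$q_v^*-z_v\le\operatorname{dist}(q_v^*,\Delta\mathbb Z)\le\min\{|q_v^*|,\Delta/2\}.$$
Hence $z_v^*-z_v\le\epsilon_v$. In the same way, $y_v\le y_v^*$ implies $z_v-z_v^*\le\epsilon_v$.

On $S=\{v:y_v>y_v^*\}$, observation (O) gives $\sum_S(z_v-z_v^*)\le0$. Therefore
$$\sum_S|z_v-z_v^*|\le2\sum_S(z_v^*-z_v)^+\le2\sum_S\epsilon_v.$$
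The set $\{v:y_v<y_v^*\}$ is symmetric. On the remaining nodes $|z_v-z_v^*|\le\epsilon_v$. By (3.2), $\sum_v\epsilon_v\le\Delta(D+1)$. Finally, $D\le n/2$. □

**Lemma 3.5.** *The merges in a phase with $\Delta\ge t$ keep the network valid at $t$. After them, $\|z^*\|_1\le6mn\Delta$.*

*Proof.* Let $f^*$ solve (2.1) at $t$, and let $y$ fit the centered flow $f$. Decompose $f^*-f$ into paths and cycles. These traverse $e$ forward if $f_e^*>f_e$ and backward if $f_e^*<f_e$. The paths have total value $\frac12\|z(f)-z^*\|_1\le n\Delta$.

By (O), $y/y^*$ is nonincreasing around each cycle, and so it is constant there. Every arc of such a cycle is therefore tight for $y^*$. Let $f'$ be $f$ plus the paths. Then $f'\ge0$, $y^*$ fits $f'$, and $z(f')=z^*$. If $f_e>2n\Delta$, then $f'_e>nt$, and Lemma 3.1(iii) applies.

After merging, every arc carries at most $2n\Delta$. So $\|z(f)\|_1\le4mn\Delta$, and Lemma 3.4 gives the last claim. □

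### 3.2. Convergence Analysis

**Lemma 3.6.** *Step 2 stops by block $J$, with the network valid at $t$ and $X(t)\le Kt$. If it makes $c$ merges, it uses $O(\log^2n+c\log n)$ shortest path computations.*

*Proof.* In blocks $0,\dots,J$ we have $\Delta\ge t$, so the preceding lemmas apply.

The first phase starts at distance $\|z^*\|_1\le2\Delta$ from $z^*$. A later phase starts at distance at most $4\Delta(D'+1)$, where $D'$ belongs to the previous phase. By Lemmas 3.3 and 3.4, a phase uses at most

$$2D'+D+4\le4n \tag{3.3}$$

shortest path computations, where $D'=0$ for the first phase. It uses at least one.

Block $0$ has more phases than blocks $1,\dots,J$ together. So running through block $J$ gives $T_J\le8nT_0\le2^JT_0$. Hence the stopping rule holds for some $j\le J$. The last step length is at most $Kt/2^\kappa$, and Lemma 3.5 gives $X(t)\le Kt$.

It remains to bound $T_{j-1}$. By (3.3), it suffices to sum $D$ over blocks $0,\dots,j-1$. Let $\Delta_k$ be the last step length of block $k$. The nodes fall into two groups.

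*Nodes still present at the end of block $j$.* Together they satisfy $\sum|z_v^*|\le6mn\Delta_j\le\Delta_{j-1}$. By a geometric series, their total contribution is at most $2$.

*Nodes that have been merged.* There are at most $2c$ of them. Such a node contributes $O(1)$ over the phases with $\Delta\ge|z_v^*|$. By Lemma 3.5, it survives a phase only if $|z_v^*|\le6mn\Delta$. So it contributes $O(\log n)$ in all.

There are $O(\log^2n)$ phases, and $T_j\le2T_{j-1}$. The bound follows. □

Next we implement Step 1. The method is iterative refinement with piecewise linear models, in the spirit of [11, 1].

**Lemma 3.7.** *Under (3.1), the vector $\tilde y$ can be computed with one shortest path computation, $O(\log^2n)$ short linear programs and $\tilde O(m)$ further operations.*

*Proof.* The vector $p=\hat y(t)$ is feasible, and $p\le y(t)\le Rp$ by Lemma 3.1(iv). Measure the good at $v$ in units of $t/p_v$. The gains become $\gamma_ep_j/p_i\le1$. For a flow $\chi\in[0,R]^E$ in these units, let $\xi_v(\chi)$ be the net inflow at $v$, computed with gains. An acyclic solution of (2.1) gives a flow $\chi^*$ in this box. Define

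$$\varphi_v(\xi)=\frac1{\operatorname{median}\{1/R,\ (b_vp_v+t\xi)/w_v(t),\ 1\}},\qquad\Phi(\chi)=\sum_v\int_0^{\xi_v(\chi)}\varphi_v(\sigma)\,d\sigma.$$

Each $\varphi_v$ is nonincreasing, takes values in $[1,R]$, and is $R^2$-Lipschitz because $w_v(t)\ge t$. Moreover, $\eta_v:=\varphi_v(\xi_v(\chi^*))$ equals $y_v(t)/p_v$.

Since $y(t)$ is feasible, $\sum_v\eta_v\xi_v(\chi)\le0$, with equality at $\chi^*$. The standard inequality for concave functions with Lipschitz derivative now gives
$$\Phi(\chi^*)-\Phi(\chi)\ge\frac1{2R^2}\sum_v\big(\varphi_v(\xi_v(\chi))-\eta_v\big)^2.$$
So it suffices to bring this gap below $1/(8R^4)$ and to return $\tilde y_v=p_v\varphi_v(\xi_v(\chi))$. At $\chi=0$ the gap is at most $2mR^2\le R^3$.

Let $\chi^0$ be the current flow and $\xi^0=\xi(\chi^0)$. For $\sigma\ne0$, let $\langle\sigma\rangle$ be $\sigma$ rounded away from zero to a number $\pm2^k\zeta$ with integer $k\ge0$. Consider the concave piecewise linear function
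$$\tilde\Phi(\chi)=\Phi(\chi^0)+\sum_v\int_0^{\xi_v(\chi)-\xi_v^0}\varphi_v(\xi_v^0+\langle\sigma\rangle)\,d\sigma.$$
We always have $|\langle\sigma\rangle|\ge|\sigma|$, and $|\langle\sigma\rangle|\le2|\sigma|$ when $|\sigma|\ge\zeta$. Monotonicity of $\varphi_v$ therefore gives
$$\tilde\Phi\le\Phi,\qquad\tilde\Phi\Big(\frac{\chi^0+\chi^*}2\Big)\ge\frac{\Phi(\chi^0)+\Phi(\chi^*)}2-nR\zeta.$$

Maximizing $\tilde\Phi$ over the box is a linear program. It has one equation per node, one variable per arc, and one variable for each linear piece of each node within $[-R^2,R^2]$. Round its gains, slopes and right-hand sides down to multiples of $\zeta$. The result is a feasible short program. Solve it, and round the returned $\chi$ down to multiples of $\zeta$.

The slopes are at most $R$, the pieces of a node have total length $2R^2$, and $\chi\le R$. Hence the roundings, the errors of the solver and the term $nR\zeta$ cost at most $10(m+n)R^2\zeta\le R^{-6}$ in objective value. The new gap is at most half of the old one plus $R^{-6}$. After $9\log_2R$ repetitions it is at most $3R^{-6}$, which suffices. Each rounding takes $O(\log R)$ comparisons. □

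The next lemma justifies an arbitrarily long jump along the path.

**Lemma 3.8.** *Suppose that the network is valid at $t$ and $X(t)\le Kt$. If $\tau>0$ and $\theta\le\tau\le t$, then $X(\tau)\le L\tau$.*

*Proof.* Write $X=X(\tau)$ and $y=y(\tau)$. Every supplier has $w_v-b_vy_v\le\tau$, because $\tau\ge\delta$ and $y\ge\hat y(\tau)$. Every other node has $w_v\le\tau$. Summing the negative parts of $z(\tau)$ gives

$$X\le4n\tau+\sum_{v\text{ debtor}}|b_v|y_v. \tag{3.4}$$

All light suppliers have $w_i\le\tau$, so every part of Lemma 3.2 applies. If $|b_v|\beta_v\le1/L$, then $|b_v|y_v\le X/L$. If $v$ is critical, then $|b_v|y_v\le|b_v|\alpha_vX/\tau\le X/L$.

Let $U$ be the set of remaining debtors. For $v\in U$, the number $\beta_v$ is finite and $\alpha_v\ge L\beta_vt$. Lemma 3.2 at $t$ gives
$$y_v(t)\le K\beta_vt<\alpha_v.$$
Decompose an acyclic flow at $t$ into paths from nodes of positive net outflow to nodes of negative net outflow. A path from a heavy supplier $i$ to $v$ would give $y_v(t)\ge w_i/(b_iG_{iv})\ge\alpha_v$. So all paths ending in $U$ start at light suppliers.

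By (O), the ratio $r=y/y(t)$ is nonincreasing along these paths. Hence
$$\sum_U|b_v|y_v\le\sum_Ur_v\,z_v(t)^-\le\sum_{i\text{ light}}r_i\,z_i(t)^+.$$
A light supplier has $b_iy_i(t)\le Kt$, and so
$$z_i(t)\le b_iy_i(t)-t\le(1-1/K)\,b_iy_i(t).$$
The last sum is therefore at most $(1-1/K)\sum_{i\text{ light}}b_iy_i\le(1-1/K)X$.

Now (3.4) yields $X\le4n\tau+(1-1/K+n/L)X$. Since $n/L\le1/(2K)$, we obtain $X\le8nK\tau\le L\tau$. □

We can now verify (3.1) for the next parameter $t'$. If $t'=\theta$, it follows from Lemmas 3.6 and 3.8. If $t'=t/L^3$, then Lemma 3.1(ii) gives $X(t')\le X(t)\le KL^3t'\le Rt'$.

### 3.3. Complexity Analysis

**Lemma 3.9.** *Algorithm 1 stops after $O(n)$ rounds. After the merges are undone, its output is $\lim_{\tau\downarrow0}y(\tau)$.*

*Proof.* Let $t_k$ be the parameter of round $k$, so that $t_{k+1}\le t_k/L^3$. Call round $k$ *quiet* if

- rounds $k-1$, $k+1$ and $k+2$ are executed;
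- rounds $k$, $k+1$ and $k+2$ make no merge; and
- no node present in round $k$ has $t_{k+1}\le w_v\le t_{k-1}$.

Each merge, and each of the at most $2n$ nodes, spoils at most three rounds. So all but $O(n)$ rounds are quiet.

Consider a quiet round $k$. Its value $\theta$ is at least $t_{k+1}$. By Lemma 3.1(iv),
$$\delta\le X(t_{k+2})\le Kt_{k+2}<t_{k+1}.$$
A node that is not a heavy supplier has $w_v\le Kt_k\le t_{k-1}$, and hence $w_v<t_{k+1}$. So some critical debtor $v$ satisfies $t_{k+1}\le L|b_v|\alpha_v$. Charge the round to $v$.

Put $a(\tau)=|b_v|y_v(\tau)/\tau$. By Lemma 3.1(i), $a(\tau)$ does not decrease as $\tau$ decreases. Also $a(t_k)\le X(t_k)/t_k\le K$. By Lemma 3.2 and criticality,

$$a(t_{k+1})\ge\min\{|b_v|\alpha_v/t_{k+1},\ |b_v|\beta_v\}\ge1/L. \tag{3.5}$$

The network and its heavy suppliers are the same at the ends of rounds $k-1$ and $k$. Lemma 3.2 therefore gives $y_v(t_{k-1})\le K\alpha_v$. It also gives $y_v(t_k)\ge\alpha_v/L$, because $v$ is critical. Thus

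$$a(t_k)\ge\frac{L^3}{KL}\,a(t_{k-1})\ge L\,a(t_{k-1}). \tag{3.6}$$

Suppose that rounds $k_1<k_2<k_3<k_4$ are charged to the same node. By (3.5), $a(t_{k_3-1})\ge1/L$. Applying (3.6) at $k_3$ and $k_4$ gives $a(t_{k_4})\ge L>K$, a contradiction. Hence there are at most $6n$ quiet rounds.

When $\theta=0$, Lemmas 3.8 and 3.1(iv) give $\hat y(\tau)\le y(\tau)\le\hat y(L\tau)$ for all $0<\tau\le t$. So $y(\tau)\to\hat y(0)$. □

**Theorem 3.10.** *Let (1.3) have rational data, node weights $w\ge0$, arbitrary $b$, and no directed cycle of gain above one. There is a randomized algorithm that returns an exact solution, or correctly reports that none exists, in an expected*
$$\tilde O(mn+n^{5/2})$$
*arithmetic operations.*

*In expectation, it uses $O(n\log^2n)$ shortest path computations, $O(n\log^2n)$ short linear programs, and $\tilde O(mn)$ further operations. All numbers outside the solver have size polynomial in the input size. With any deterministic polynomial-time solver for the short programs, there is also a deterministic strongly polynomial version.*

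*Proof.* Assume first that the solver never fails.

*Cost of the rounds.* There are $O(n)$ rounds and fewer than $n$ merges, each taking $O(m)$ operations. By Lemmas 3.6 and 3.7, Steps 1 and 2 meet the stated bounds.

In Step 3, the vectors $\alpha$ and $\beta$ take one shortest path computation each. We find $\delta$ by random sampling, as in [15]. It is the maximum over suppliers $v$ of
$$\delta_v=\max_{i\text{ supplier}}\frac{w_vb_iG_{iv}-w_ib_v}{b_iG_{iv}+b_v}.$$
One shortest path computation evaluates $\delta_v$ for a given $v$. Another computes $\hat y(\tau)$, which identifies all $v$ with $\delta_v>\tau$. Start with $\tau=0$, and repeatedly set $\tau:=\delta_v$ for a uniformly random such $v$. This ends after $O(\log n)$ expected repetitions. The deterministic version evaluates every $\delta_v$.

A positive feasible vector for the graph in question is always at hand. Initially it comes from the Bellman–Ford algorithm, and later it is the last $\bar y$. Each shortest path computation therefore takes $O(m+n\log n)$ operations by Dijkstra's algorithm in multiplicative form [6].

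*Recovery of the flow.* Undo all merges. Let $y$ be the limit price vector, $V_+$ its support, and $V_0$ the set of other nodes. No arc goes from $V_0$ to $V_+$. For small $\tau$, no arc from $V_+$ to $V_0$ is tight for $y(\tau)$. So the solution at $\tau$ splits into solutions on $V_+$ and on $V_0$.

On $V_+$, take a limit point of acyclic value flows. It uses only arcs that are tight for $y$, and it has net outflows $b_vy_v-w_v$. One maximum flow computation finds such a flow in $O(mn\log n)$ operations [22]. Set $x_e=f_e/y_i$ and $u_v=w_v/y_v$.

On $V_0$, we have $\sum_{V_0}w_v(\tau)=\sum_{V_0}b_vy_v(\tau)\to0$. Hence $w=0$ there, and any feasible flow inside $V_0$ completes the solution. The solution at a small $\tau$ shows that $V_0$ admits a flow with $u>0$. So the subnetwork on $V_0$, with all weights set to $1$, has a solution.

Run the algorithm once more on this subnetwork, with its own bank. All weights are now positive, so all limit prices are positive by the argument just given. One maximum flow computation gives the flow, and by Lemma 2.1 it does not use the new bank.

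We have now solved the enlarged problem. Lemma 2.1 settles the original one.

*Sizes of numbers.* Every current gain and endowment is a sum of at most $n$ products of distinct input numbers or their reciprocals. The number $\theta$ is a simple expression in these, the weights and the path gains, and it does not involve $t$. So each $t$ is $H$, or such an expression, times $L^{-3k}$ with $k=O(n)$. Each $\tilde y_v$ is formed from these numbers and a flow with $O(\log^2n)$-bit entries. In Step 2, flows are polynomially bounded multiples of $\Delta$, and prices are thresholds divided by path gains. All these numbers have polynomial size.

*Failure of the solver.* Pad the short programs with dummy variables so that, with probability at least $3/4$, no call fails. The final solution of the enlarged problem can be checked exactly in $O(m)$ operations. Restart if this check fails, if an operation is undefined, or if a fixed multiple of the expected running time is exceeded. The answer is then always correct, and the expected number of runs is $O(1)$. □

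## 4. Numerical example and applications

The following example is computed by hand. We report no computer experiments.

**Problem 1.** There are two goods, $1$ and $2$, and two players, $3$ and $4$. For $0<\varepsilon\le1$, let
$$b=(1,\ 1,\ -\tfrac52,\ \varepsilon-1),\qquad w=(0,0,1,1),\qquad\gamma_{13}=\gamma_{24}=2,\qquad\gamma_{14}=\gamma_{23}=1.$$
Without the bank, the weighted path is
$$y(t)=\lambda\,(2,\ 1,\ 1,\ \tfrac12),\qquad\lambda=(4+8t)/\varepsilon,$$
with value flows
$$f_{13}=2\lambda-t,\qquad f_{23}=\lambda/2+1+2t,\qquad f_{24}=(1-\varepsilon)\lambda/2+1+t.$$

For $\varepsilon=0$ there is no solution, so no fixed precision in the data determines the prices. For small $\varepsilon$, however, all three flows are much larger than $nt$, and the three arcs can be merged. With the price of node $3$ as the unit, the merged endowment is
$$2+1-\tfrac52-\tfrac{1-\varepsilon}2=\tfrac\varepsilon2.$$
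It is obtained by a fixed number of exact operations. The limit is $\lambda=4/\varepsilon$, with $x_{13}=1$, $x_{23}=\frac12+\frac\varepsilon4$ and $x_{24}=\frac12-\frac\varepsilon4$.

**Corollary 4.1** (Nash bargaining). *Consider nonsymmetric Arrow–Debreu Nash bargaining with linear utilities and rational data. Let there be $n$ players and goods in total, and $m$ nonzero utility coefficients. One can compute the exact bargaining solution and its prices, or show that no allocation gives every player more than the disagreement utility, in an expected $\tilde O(mn+n^{5/2})$ operations.*

*Proof.* Give each good its supply and weight zero. Give each player minus the disagreement utility as endowment, and the bargaining power as weight. Join goods to players, with the utility coefficients as gains. The network is acyclic, and (1.2) is the bargaining problem [23, 24]. Apply Theorem 3.10. □

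**Corollary 4.2** (Capacities). *Consider (1.2) with rational data and finite capacities on all $m\ge n$ arcs. Parallel arcs and cycles of any gain are allowed. It can be solved exactly, or shown to have no feasible point of finite objective value, in an expected $\tilde O(m^{5/2})$ operations.*

*Proof.* Replace an arc $e=(i,j)$ of capacity $c$ by a node with endowment $c$ and weight zero. Give this node an arc of gain $\gamma_e$ to $j$ and an arc of gain $1$ to $i$, and decrease $b_i$ by $c$. Any amount left at the new node can be moved to $i$, so the two problems are equivalent. The new network is acyclic and has $O(m)$ nodes and arcs. □

A separable piecewise linear concave utility is represented by one capacitated arc per segment. Corollary 4.2 therefore covers Nash bargaining with such utilities. It also covers the convex program of the perfect price discrimination market of [10] without production, and the single-source flow markets of [12], even with gains and fixed demands added.

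When $b\ge0$, no debtor ever arises, and Algorithm 1 needs no linear programs at all.

## 5. Conclusion

We have solved the general Fisher market equilibrium problem exactly on networks with gains and free disposal, for rational data, node weights, arbitrary right-hand sides and no cycle of gain above one. The expected number of operations is $\tilde O(mn+n^{5/2})$, whatever the magnitude of the data. The weighted path is visited at only $O(n)$ points, and approximate computations need only $O(\log^2n)$ bits.

The term $n^{5/2}$ comes entirely from the solver of Theorem 2.2. A nearly linear solver for short programs would give $\tilde O(mn)$ on all such networks. Arbitrary constraint matrices, weights on arcs and linear arc costs are not covered.
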